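\documentclass[fleqn,final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\erf}{erf}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem*{propone}{Proposition 1}
\newtheorem*{proptwoa}{Proposition 2a}
\newtheorem*{proptwob}{Proposition 2b}

\begin{document}

\begin{frontmatter}
\title{A single short proof of the two sample Dvoretzky-Kiefer-Wolfowitz-Massart type inequalities of Underwood and Paillusson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Underwood and Paillusson proved two finite-sample bounds on the deviation of the Kolmogorov-Smirnov distance $d(F_n,G_m)$ from $d(F,G)$. Neither bound is always the smaller, and they were established by separate arguments. We obtain both from one stronger inequality, proved by conditioning on one of the samples. The two bounds turn out to be two ways of estimating the same remainder term.
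\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $F$ and $G$ be continuous distribution functions on the real line, and let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ be mutually independent. With $I$ the indicator of an event, write $F_n(x):=\frac1n\sum_iI(X_i\leq x)$ and $G_m(x):=\frac1m\sum_iI(Y_i\leq x)$. The Kolmogorov-Smirnov (KS) distance $d(F,G):=\sup_x|F(x)-G(x)|$ is estimated by $d(F_n,G)$ when $G$ is known, and by $d(F_n,G_m)$ when it is not. \cite{UP24} bounded the errors of these estimates without assuming that $F=G$. Their main results are the two-sample bounds [Propositions 2a and 2b below, in their numbering]. Here we prove these together, with the original constants and ranges, from a single inequality that improves on both [Lemma~\ref{main}].

\section{Convergence of $d(F_n,F)$ and $d(G_m,G)$ to zero}
The distance $d(F_n,F)$ is the larger of $x_F^+:=\sup_x(F_n-F)$ and $x_F^-:=\sup_x(F-F_n)$. We define $x_G^\pm$ in the same way from $G_m$ and $G$. Sharpening an inequality of \cite{DKW56}, \citet[Theorem~1]{M90} showed that for every $n$ and either sign,
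\begin{align}\label{massart}
\Prob\left[x_F^\pm>u\right]\ \leq\ e^{-2nu^2}\qquad\text{for all }u\geq\sqrt{(\log2)/(2n)}.
\end{align}
(The reflection $x\mapsto-x$ exchanges the signs. Massart's hypothesis is $u\geq\min\{\sqrt{(\log2)/(2n)},\,1.0841n^{-2/3}\}$, so no further condition on $u$ is needed.) Adding the two cases gives the Dvoretzky-Kiefer-Wolfowitz-Massart (DKWM) inequality $\Prob[d(F_n,F)>u]\leq2e^{-2nu^2}$, which is trivially true for smaller $u\geq0$. Shorter proofs of these one-sample results are due to \cite{R24}, who also removed the restriction on $u$ in Eq.~\eqref{massart}, and to \cite{LB26}. Eq.~\eqref{massart} is the only result that we quote in our proofs, and it is also the input used by Underwood and Paillusson.

For two samples with $F=G$, inequalities of DKWM type were studied by \cite{WD12}. For $F\neq G$, the device of convolving two independent one-sided statistics already appears in the work of \cite{BM58} on confidence bounds for $\Prob[Y<X]$. \cite{UP24} carry out two such convolutions. For Proposition 2a they replace the laws of $d(F_n,F)$ and $d(G_m,G)$ by comparison densities and integrate over a triangle. For Proposition 2b they start again from $x_F^\pm$ and $x_G^\pm$, with a second family of densities, and integrate over a pentagon. We keep their reduction to $x_F^\pm$ and $x_G^\pm$, which is reproved in Eq.~\eqref{reduction}. The new step is to take the union bound over the two signs \emph{after} conditioning on one sample, where it can be capped [Eq.~\eqref{conditional}]. The resulting bound is strong enough that Proposition 2a needs no argument of its own, and no comparison densities or double integrals have to be worked out.

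\section{Convergence of $d(F_n,G)$ and $d(F_n,G_m)$ to $d(F,G)$}
We include the one-sample statement for completeness. Its proof is that of Underwood and Paillusson.

\begin{propone}
For all $z\geq0$, $\ \Prob\left[\sqrt n\,|d(F_n,G)-d(F,G)|>z\right]\leq2e^{-2z^2}$.
\end{propone}
\begin{proof}
Combine $|d(F_n,G)-d(F,G)|\leq d(F_n,F)$ with the DKWM inequality.
\end{proof}

To state the two-sample bounds, put $\Delta:=|d(F_n,G_m)-d(F,G)|$ and
\begin{align}
A_{n,m}&:=2^{-\frac mn}e^{-2mz\left(z-\sqrt{\frac{\log4}{n}}\right)},\\
B_{n,m}&:=\sqrt{8\pi}\,z\frac{mn}{(m+n)^{3/2}}e^{-\frac{2mnz^2}{m+n}}
\erf\left(\sqrt{\frac{2m^2z^2}{m+n}}-\sqrt{\frac{(m+n)\log2}{n}}\right),
\end{align}
where $\erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-t^2}\mathrm dt$. Exchanging $n$ and $m$ defines $A_{m,n}$ and $B_{m,n}$.

\begin{proptwoa}
For all $z\geq\sqrt{(\log2)/2}\,(n^{-1/2}+m^{-1/2})$,
\begin{align}\label{twoa}
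\Prob[\Delta>z]\ \leq\ \frac{2n}{m+n}A_{n,m}+\frac{2m}{m+n}A_{m,n}+2B_{n,m}+2B_{m,n}.
\end{align}
In particular, if $n=m$ and $z\geq\sqrt{\log2}$, then
\begin{align*}
\Prob\left[\sqrt{n/2}\,\Delta>z\right]\ \leq\ \alpha_1(z):=
e^{-4z(z-\sqrt{\log2})}+\sqrt{32\pi}\,ze^{-2z^2}\erf\left[\sqrt2\left(z-\sqrt{\log2}\right)\right].
\end{align*}
\end{proptwoa}

\begin{proptwob}
For all $z\geq\sqrt{(\log2)/2}\,(n^{-1/2}+m^{-1/2})$,
\begin{align}\label{twob}
\Prob[\Delta>z]\ \leq\ \min\left\{1,\ \left(1+\frac{n}{m+n}\right)A_{n,m}+\left(1+\frac{m}{m+n}\right)A_{m,n}+B_{n,m}+B_{m,n}\right\}.
\end{align}
In particular, if $n=m$ and $z\geq\sqrt{\log2}$, then
\begin{align*}
\Prob\left[\sqrt{n/2}\,\Delta>z\right]\ \leq\ \alpha_2(z):=
\min\left\{1,\ \tfrac32e^{-4z(z-\sqrt{\log2})}+\sqrt{8\pi}\,ze^{-2z^2}\erf\left[\sqrt2\left(z-\sqrt{\log2}\right)\right]\right\}.
\end{align*}
\end{proptwob}

\begin{notation}
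Fix $z$ in the range of Eqs.~\eqref{twoa} and \eqref{twob}, and set
\begin{align*}
a:=\sqrt{\frac{\log2}{2n}},\qquad b:=z-\sqrt{\frac{\log2}{2m}},\qquad
\varphi(u):=e^{-2nu^2},\qquad\psi(u):=e^{-2m(z-u)^2}.
\end{align*}
The condition on $z$ says that $a\leq b$. On $[a,b]$ the function $\varphi$ decreases from $\varphi(a)=\frac12$, the function $\psi$ increases to $\psi(b)=\frac12$, and Eq.~\eqref{massart} gives
\begin{align}\label{tails}
\Prob\left[x_F^\pm>u\right]\leq\varphi(u),\qquad\Prob\left[u+x_G^\pm>z\right]\leq\psi(u)\qquad(a\leq u\leq b).
\end{align}
\end{notation}

\begin{lemma}\label{main}
With $J:=\int_a^b\varphi\psi'\,\mathrm du$ and $R:=[1-2\psi(a)]\,\varphi(b)$,
\begin{align}\label{master}
\Prob[\Delta>z]\ \leq\ 2\psi(a)+2J+R.
\end{align}
\end{lemma}
\begin{proof}
By the reverse triangle inequality for the sup-norm,
\begin{align}\label{reduction}
\Delta\ \leq\ \sup_x|(F_n-F)-(G_m-G)|\ \leq\ M:=\max\left(x_F^++x_G^-,\ x_F^-+x_G^+\right).
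\end{align}
Define
\begin{align}\label{k}
k(x):=\psi(a)+\int_a^bI(x>u)\,\psi'(u)\,\mathrm du+\left[\tfrac12-\psi(a)\right]I(x>b)
=\begin{cases}\psi(\max(x,a))&\text{if }x\leq b,\\ 1-\psi(a)&\text{if }x>b.\end{cases}
\end{align}
We claim that
\begin{align}\label{conditional}
\Prob\left[M>z\mid X_1,\dots,X_n\right]\ \leq\ k(x_F^+)+k(x_F^-).
\end{align}
If both $x_F^\pm\leq b$, this is the union bound, by independence and Eq.~\eqref{tails} at $u=\max(x_F^\pm,a)$. Otherwise one term on the right is $1-\psi(a)$ and the other is at least $\psi(a)$, so their sum is at least $1$.

Now take expectations. The indicators in Eq.~\eqref{k} have non-negative coefficients, so Eq.~\eqref{tails} gives $\mathrm E\,k(x_F^\pm)\leq\psi(a)+J+R/2$.
\end{proof}

\begin{proof}[Proof of Propositions 2a and 2b]
Since $\varphi$ is decreasing, $R=2\varphi(b)\int_a^b\psi'\,\mathrm du\leq2J$. Also $R\leq\varphi(b)$. Hence Lemma~\ref{main} gives both
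\begin{align}\label{both}
\Prob[\Delta>z]\leq2\psi(a)+4J\qquad\text{and}\qquad\Prob[\Delta>z]\leq2\psi(a)+2J+\varphi(b).
\end{align}
These are the two propositions, and it remains only to write them out. Expanding the squares shows that $\psi(a)=A_{n,m}$ and $\varphi(b)=A_{m,n}$. With $q:=m/(m+n)$ and $N:=mn/(m+n)$, we have
\begin{align*}
\varphi\psi=e^{-2Nz^2}e^{-2(m+n)(u-qz)^2},\qquad\text{and so}\qquad
\varphi\psi'=4m(z-u)\,\varphi\psi=q\,(\varphi\psi)'+4Nz\,\varphi\psi.
\end{align*}
The substitution $t=\sqrt{2(m+n)}\,(u-qz)$ sends $b$ to the argument of $\erf$ in $B_{m,n}$, and $a$ to minus the argument of $\erf$ in $B_{n,m}$. Therefore
\begin{align}\label{J}
2J\ =\ 2q\big[\varphi\psi\big]_a^b+8Nz\int_a^b\varphi\psi\,\mathrm du\ =\ q\,(A_{m,n}-A_{n,m})+B_{n,m}+B_{m,n}.
\end{align}
Inserting this into Eq.~\eqref{both} gives Eq.~\eqref{twoa} and, as a probability is at most $1$, Eq.~\eqref{twob}. The statements for $n=m$ follow on replacing $z$ by $z\sqrt{2/n}$.
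\end{proof}

\section{Conclusion}
Propositions 2a and 2b differ only in whether the remainder $R$ is bounded by $2J$ or by $\varphi(b)$. There is no need to choose between them, because $R$ is explicit. By Eq.~\eqref{J}, Lemma~\ref{main} reads
\begin{align*}
\Prob[\Delta>z]\ \leq\ \left(1+\frac{n}{m+n}\right)A_{n,m}+\left(1+\frac{m}{m+n}\right)A_{m,n}+B_{n,m}+B_{m,n}-2A_{n,m}A_{m,n}.
\end{align*}
For $n=m$, near the point $z\approx1.054$ at which $\alpha_1$ and $\alpha_2$ cross, this lowers the bound from about $0.785$ to about $0.71$. The gain is negligible far in the tail. There the bound still carries a factor proportional to $z$ that is absent from the $F=G$ inequality of \cite{WD12}, and our argument does not remove it.

\end{document}
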